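# Optimal No-regret Algorithms for Discrete Caching in Capacitated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online placement of whole files in a network of caches whose links and servers have limited capacity. Requests, routing utilities and capacities are adversarial, and files may have different sizes. We determine the largest fraction of the best static reward that a polynomial-time no-regret policy can secure. If each delivery uses at most $h$ shared resources and files are small relative to the caches, this fraction is
$$\alpha_h=\mathbb E\left[\frac1{1+\max(P_1,\dots,P_h)}\right],$$
where the $P_\ell$ are independent Poisson variables of mean one. Thus $\alpha_1=1-1/\mathrm e$, $\alpha_2\approx0.4762$, and $\alpha_h\sim\ln\ln h/\ln h$. A similar formula gives the threshold when resources are wide enough to carry several files at once. One policy attains all these thresholds, with $O(\sqrt T)$ regret that falls to zero under perfect predictions. For files of any size it loses at most a factor of four. Exceeding the threshold is NP-hard, even offline and with equal file sizes.

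## 1 Introduction

A cached file is useful only if the network can deliver it. When links or servers are congested, cached files compete for bandwidth, and the value of a placement is the optimum of a routing problem. This paper determines how well such placements can be learned in polynomial time.

### 1.1 Motivation

Mhaisen, Sinha, Paschos and Iosifidis [1] designed discrete caching policies whose regret scales with the error of an untrusted predictor. Their network result reaches the ratio $1-1/\mathrm e$ for equal file sizes, equal routing utilities and unlimited bandwidth. They left open the extension to unequal utilities, link capacities and unequal sizes, as well as the treatment of fetching costs.

Capacities are the main obstacle, because they destroy submodularity. Suppose that the delivery of file $a$ shares one unit link with that of $b$, and another with that of $c$. Adding $c$ to $\{a\}$ gains nothing, while adding $c$ to $\{a,b\}$ gains one hit.

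We use a model that allows any topology. File $n\in\mathcal N$ has size $s_n$, and cache $j\in\mathcal J$ has storage $C_j$. We set $\delta=s_{\max}/\min_jC_j$ and assume $\delta\le1$. A pair $c=(n,j)$ is called a *copy*. The placements are
$$\mathcal X=\Big\{x\in\{0,1\}^{\mathcal N\times\mathcal J}:\ \sum_ns_nx_{nj}\le C_j\ \ \forall j\Big\}.$$

At time $t$ the policy chooses $x_t\in\mathcal X$. It then sees a *slot*, which consists of routes and resources. Route $p$ delivers the copy $c(p)$. At full service it earns $w_p\ge0$ and consumes $a_{ep}\ge0$ of resource $e$, whose capacity is $b_e>0$. The reward is
$$f(x)=\max\Big\{\sum_pw_py_p:\ \ 0\le y_p\le x_{c(p)}\ \ \forall p,\quad \sum_pa_{ep}y_p\le b_e\ \ \forall e\Big\}.\tag{1}$$

A resource may be a link or a server. It may also be the demand of a request that has several alternative routes. For bipartite networks with unit requests and integer cache bandwidths, (1) is a transportation problem and has an integral optimum.

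An oblivious adversary selects the slots, whose rewards are $f_1,f_2,\dots$. The $\alpha$-regret is
$$R_T^{(\alpha)}=\alpha\max_{x\in\mathcal X}\sum_{t=1}^Tf_t(x)-\mathbb E\sum_{t=1}^Tf_t(x_t).$$
We ask for the largest $\alpha$ at which an efficient policy has sublinear regret.

### 1.2 Methodology and Contributions

The answer depends on how many resources a route uses, and on how much of each resource one copy can occupy.

A positive integer $B_e$ is a *width* of resource $e$ if
$$\sum_{p:\,c(p)=c}a_{ep}y_p\le b_e/B_e$$
for every copy $c$ and every $y$ that is feasible in (1) when all copies are present. The value $B_e=1$ is always a width. A slot has *profile* $\mathbf B=(B_1,\dots,B_h)$ if widths can be chosen so that, for every route, the widths of its resources form a sub-multiset of $\mathbf B$. Define
$$\psi(n_1,\dots,n_h)=\min\Big\{1,\ \min_{\ell}\frac{B_\ell}{1+n_\ell}\Big\},\qquad \alpha(\mathbf B)=\mathbb E\,\psi(P_1,\dots,P_h),\tag{2}$$
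where the $P_\ell\sim\mathrm{Poisson}(B_\ell)$ are independent.

| Profile | Examples | $\alpha(\mathbf B)$ |
|---|---|---|
| $(1)$ | Uncapacitated networks with any utilities | $1-1/\mathrm e\approx0.6321$ |
| $(B)$ | One link of width $B$ per request | $1-B^B\mathrm e^{-B}/B!$ |
| $(1,1)$ | Two-link paths, or bipartite networks with cache bandwidths | $\approx0.4762$ |
| $(1,1,1)$ | Three-link paths, or bipartite networks with cache and link bandwidths | $\approx0.4029$ |
| $h$ ones | Paths with $h$ capacitated links | $(1+o(1))\ln\ln h/\ln h$ |

Our main result is that $\alpha(\mathbf B)$ is the computational threshold for every profile.

In Sec. 3 we show that no larger ratio is achievable unless $\mathrm{RP}=\mathrm{NP}$. This holds even with perfect predictions, equal sizes and arbitrarily large caches. The proof builds a network in which, under a random placement, routes that share a resource almost always see the same congestion pattern. Careful scheduling then has no advantage over proportional sharing.

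In Sec. 4 we round a fractional placement without seeing the requests. The rounding retains the fraction $\kappa(\delta)\,\alpha(\mathbf B)$ of the fractional value, where
$$\kappa(\delta)=\max\{1/4,\ 1-2\sqrt\delta\}.$$
Sec. 5 turns this into an optimistic no-regret policy, and Sec. 6 adds fetching costs. Storage and bandwidth constraints hold in every slot and for every random outcome.

The two bounds meet as $\delta\to0$, and they differ by at most a factor of four for any $\delta$. Tightness refers to the class of all networks with a given profile. A particular topology may allow a larger ratio.

**Notation.** We write $[m]=\{1,\dots,m\}$, use $\mathbf 1_c$ for a standard basis vector, and abbreviate $\Delta_1+\dots+\Delta_t$ by $\Delta_{1:t}$. We write $e\in p$ when $a_{ep}>0$. Norms without a subscript are Euclidean.

## 2 Background and Related Work

### 2.1 Regret-based Caching

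Policies with $O(\sqrt T)$ regret are known for continuous caching [2] and for a single discrete cache [3, 6]. In uncapacitated networks, the offline ratio $1-1/\mathrm e$ of [8] is attainable online [4, 5], also with predictions [1].

Our learning step combines known tools: optimistic updates [22], predictions of whole functions [24], and self-tuned implicit updates [23]. Reusing random numbers to limit cache updates appears in [6, 7].

### 2.2 Caching with Limited Bandwidth

The capacitated bipartite model cited in [1] was studied offline in [9]. For a single known batch of requests in such a network, separable assignment gives the ratio $1-1/\mathrm e-\epsilon$ [10]. That result does not cover one placement that must serve many batches, each with its own bandwidth budget.

Other work allows capacity violations [11], proves constant ratios in special cases [12], or enforces capacities in expectation [13]. We know of no earlier tight ratio for general capacitated networks, online or offline.

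### 2.3 Rounding and Hardness

For $h=1$, formula (2) gives Feige's threshold for maximum coverage [14] and the threshold for multi-coverage [15, 16]. We use the label cover formulation of [16, 17], and a Bernoulli–Poisson comparison in the spirit of [15].

The closest work on rounding is that of Bruggmann and Zenklusen [18]. They obtained $\alpha(1,1)$ for bipartite matchings with independently present edges, by dividing Poisson weights by the larger endpoint load. They also proved this constant optimal among *monotone* contention resolution schemes. Sec. 4 extends their idea to general packing constraints in which one copy activates many routes. We combine it with storage constraints through a correlation inequality, as in [20]. The order $\ln\ln h/\ln h$ is familiar from randomized rounding [21].

The optimality result of [18] does not imply hardness of approximation. Indeed, with independent edges, non-monotone schemes achieve at least $0.509$ [19]. Sec. 3 shows that this advantage disappears when several routes depend on the same cached file.

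## 3 Achievable Ratio for Caching with Capacities

We begin with the limit that applies to every efficient policy.

**Theorem 1.** *Fix a profile $\mathbf B$, an integer $C\ge1$ and $\epsilon>0$. Consider unit-size files, caches of size $C$, and unit-utility requests that each have one route through $h$ links of capacities $B_1,\dots,B_h$. Given such a slot with profile $\mathbf B$, and a number $W^\star\ge\max_xf(x)$, it is NP-hard to distinguish*
$$\max_{x\in\mathcal X}f(x)=W^\star\qquad\text{from}\qquad\max_{x\in\mathcal X}f(x)\le(\alpha(\mathbf B)+\epsilon)W^\star.$$
*Consequently, let $\alpha>\alpha(\mathbf B)$ and $\gamma>0$ be constants. Unless $\mathrm{RP}=\mathrm{NP}$, no polynomial-time policy guarantees $R_T^{(\alpha)}\le\mathrm{poly}(\text{instance size})\,T^{1-\gamma}$, even if it knows all slots in advance.*

### 3.1 A Network with Uniform Congestion

Let $H=\sum_\ell B_\ell$ and $K=\prod_\ell B_\ell$, and let $m\ge2$ be an integer. Partition $\mathbb Z_H$ into sets $G_1,\dots,G_h$ with $|G_\ell|=B_\ell$. A *color* is a pair $(i,\tau)\in[m]\times\mathbb Z_H$, and $i$ is its *class*.

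The links form $h$ tiers. For each *state* $\xi\in\mathbb Z_H^m$, tier $\ell$ contains $K/B_\ell$ links of capacity $B_\ell$. Such a link has one *port* for each color $(i,\tau)$ with $\tau-\xi_i\in G_\ell$.

Fix a color $(i,\tau)$ and the coordinates $\xi_{-i}$ other than $i$. In tier $\ell$ there are $B_\ell$ values of $\xi_i$ that give a port of this color, and hence exactly $K$ such ports. Number them from $1$ to $K$ in each tier. Joining the ports with equal numbers gives $K$ *paths* of color $(i,\tau)$, each using one link per tier. Do this for every color and every $\xi_{-i}$.

Put $W=KH^m$. The construction has three immediate properties:

* Each class has $W$ paths, and each tier has total capacity $W$.
* A link in tier $\ell$ lies on exactly $B_\ell$ paths of each class.
* A link lies on at most one path of each color.

For a nonnegative vector $Z$ indexed by colors, let $\Phi(Z)$ be the maximum total flow when each path of color $(i,\tau)$ carries at most $Z_{i,\tau}$. The function $\Phi$ is concave, nondecreasing and at most $W$. It equals $W$ whenever $Z\ge1$ on an entire class.

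**Lemma 1.** *If the $Z_{i,\tau}$ are independent, take values in the nonnegative integers, and have means at most $1/m$, then*
$$\mathbb E\,\Phi(Z)\le W\Big(\alpha(\mathbf B)+\frac{(h+2)H}{m}\Big).$$

*Proof.* A concave nondecreasing function satisfies $g(z)\le g(0)+z\,(g(1)-g(0))$ on the nonnegative integers. Applying this to one coordinate at a time, we may assume that $Z$ is the indicator of a set $\mathcal T$ containing each color independently with probability $1/m$.

Call a path *active* if its color is in $\mathcal T$. Call it *clean* if, in addition, $\mathcal T$ contains no other color of its class. For a state $\xi$, and for a path $P$ of class $i$ built from $\xi_{-i}$, define
$$d_\ell(\xi)=\big|\{(i',\tau')\in\mathcal T:\ \tau'-\xi_{i'}\in G_\ell\}\big|,$$
$$n_\ell(P)=\big|\{(i',\tau')\in\mathcal T:\ i'\ne i,\ \tau'-\xi_{i'}\in G_\ell\}\big|.$$
A tier-$\ell$ link with state $\xi$ lies on exactly $d_\ell(\xi)$ active paths. Every clean path $P$ through this link satisfies the vector identity
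$$n(P)=d(\xi)-\mathbf 1_\ell.\tag{3}$$
In particular, all clean paths through a link see the same congestion in every tier.

Let $\ell^\star(n)$ be the smallest index minimizing $B_\ell/(1+n_\ell)$. Call a tier-$\ell$ link with state $\xi$ a *bottleneck* if
$$d_\ell(\xi)>B_\ell\qquad\text{and}\qquad\ell^\star\big(d(\xi)-\mathbf 1_\ell\big)=\ell.$$
The total flow is at most the capacity of all bottlenecks, plus the number of active paths that avoid them. Charge the capacity of each bottleneck equally to its active paths, and charge $1$ to each active path that avoids all bottlenecks.

By (3), a clean path with $\psi(n(P))<1$ meets exactly one bottleneck, in tier $\ell^\star(n(P))$. A clean path with $\psi(n(P))=1$ meets none. In both cases its charge is $\psi(n(P))$. Every active path has charge at most $h$.

There are $mW$ paths, each active with probability $1/m$. An active path fails to be clean with probability at most $H/m$. Also, $n(P)$ is independent of the colors in the class of $P$. Hence
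$$\mathbb E\,\Phi\le W\big(\mathbb E\,\psi(n)+hH/m\big),$$
where the $n_\ell\sim\mathrm{Binomial}((m-1)B_\ell,1/m)$ are independent because they count disjoint sets of colors.

The total variation distance between $\mathrm{Binomial}(r,q)$ and $\mathrm{Poisson}(rq)$ is at most $rq^2$. Changing a Poisson mean by $B_\ell/m$ adds at most $B_\ell/m$. So $n_\ell$ is within distance $2B_\ell/m$ of $\mathrm{Poisson}(B_\ell)$. Since $0\le\psi\le1$, we get $\mathbb E\,\psi(n)\le\alpha(\mathbf B)+2H/m$. ∎

### 3.2 The Reduction

We use the following form of label cover.

**Lemma 2** ([16, Prop. 3.2]). *For every integer $d\ge2$ and every $\eta>0$ there is a constant $R$ for which the following problem is NP-hard. The input is a $d$-uniform hypergraph $(\mathcal V,\mathcal A)$ with maps $\pi_{A,v}:[L]\to[R]$ for $v\in A\in\mathcal A$. One must distinguish two cases.*

* *YES: for some labeling $\lambda:\mathcal V\to[L]$, the $d$ values $\pi_{A,v}(\lambda(v))$ coincide in every hyperedge $A$.*
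* *NO: for every labeling, these $d$ values are pairwise distinct in all but an $\eta$ fraction of the hyperedges.*

*Proof of Theorem 1.* Choose $m\ge2$ with $(h+2)H/m\le\epsilon/2$. Apply Lemma 2 with $d=mH$ and $\eta=\epsilon/(2C^2)$. In each hyperedge, assign the $d$ colors bijectively to its vertices.

Create one cache of size $C$ per vertex, and take $[L]\times[C]$ as the library. A *scenario* is a pair $(A,\omega)$, where $A\in\mathcal A$ and $\omega:[R]\to[m]\times[C]$. Each scenario receives its own instance of the network of Sec. 3.1.

Let $v\in A$ have color $(i,\tau)$. We say that file $(\lambda,g)$ is *wanted from $v$* if
$$\omega(\pi_{A,v}(\lambda))=(i,g).$$
For each such file and each path of color $(i,\tau)$, create a request. Its route delivers the file from $v$ along that path, with unit utility and unit consumption.

The slot is the union of all $|\mathcal A|(mC)^R$ scenarios, so it has polynomial size. Each copy has at most one route through any link, so the slot has profile $\mathbf B$. Let $W^\star$ be $W$ times the number of scenarios. In a given scenario, a placement earns $\Phi(Z)$, where $Z_{i,\tau}$ counts the wanted files stored by the cache of color $(i,\tau)$.

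*YES case.* Let cache $v$ store $\{\lambda(v)\}\times[C]$. In scenario $(A,\omega)$, let $r$ be the common projected label and write $\omega(r)=(i,g)$. Every cache whose color has class $i$ stores a wanted file. Hence each scenario earns $W$.

*NO case.* Fix any placement. The files in a cache involve at most $C$ labels. Say that $A$ *clashes* if two of its caches hold labels with the same projection. Choosing a random held label at each vertex reproduces a given clash with probability at least $1/C^2$. Therefore at most a fraction $\eta C^2=\epsilon/2$ of the hyperedges clash.

Fix a hyperedge that does not clash, and draw $\omega$ uniformly. The variables $Z_{i,\tau}$ depend on disjoint sets of coordinates of $\omega$, so they are independent. Each stored file is wanted with probability $1/(mC)$, so $\mathbb EZ_{i,\tau}\le1/m$. By Lemma 1, these scenarios earn at most $(\alpha(\mathbf B)+\epsilon/2)W$ on average. The remaining scenarios earn at most $W$ each. This proves the gap.

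*Online policies.* Take $\epsilon=(\alpha-\alpha(\mathbf B))/3$ and present the same slot $T$ times. A polynomial $T$ makes the assumed regret bound at most $\epsilon W^\star T$. In the YES case, this gives
$$\mathbb E\max_tf(x_t)\ge(\alpha(\mathbf B)+2\epsilon)W^\star.$$
Since $f\le W^\star$, some $x_t$ earns more than $(\alpha(\mathbf B)+\epsilon)W^\star$ with probability at least $\epsilon$. In the NO case this never happens. The reward is computable by linear programming, so $\mathrm{NP}\subseteq\mathrm{RP}$. ∎

For profiles of ones, the hardness does not depend on prescribing the routes.

**Corollary 1.** *For $\mathbf B=(1,\dots,1)$, the conclusions of Theorem 1 hold in directed acyclic networks where any cache may serve any request along any directed path. Every such path crosses $h$ capacitated links, each of capacity one.*

*Proof.* Here $H=h$ and $K=1$. Take $G_\ell=\{\ell\bmod h\}$ and name each link by its tier and state. Add uncapacitated arcs from link $(\ell,\xi)$ to link $(\ell+1,\xi-\mathbf 1_i)$ for all $i$ and all $\ell<h$. Connect the cache of color $(i,\tau)$ to the links $(1,\xi)$ with $\xi_i=\tau-1$.

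Place each request at the end of its original path. Its last link already enforces its unit demand, so no further resource is needed.

A request of color $(i,\tau)$ sits at a state with $\xi_i=\tau-h$. A path to it from the cache of the same color must lower coordinate $i$ by $h-1$ modulo $h$, in $h-1$ steps. Every step must therefore lower coordinate $i$, and the path is the original one.

It remains to exclude service by other caches. Replace every vertex by $Q$ clones and every hyperedge by all $Q^d$ choices of clones. The YES case is preserved. So is the NO case, as one sees by selecting a random clone of each vertex.

Give each clone its own version of the library $[L]\times[C]$, and let each request ask for the version owned by its intended cache. For any placement, at most a fraction $dC/Q$ of the hyperedges contain a cache that stores a file owned by another of their caches. In all other hyperedges the reward is as before. Taking $Q\ge dC/\epsilon$ and rescaling $\epsilon$ completes the proof. ∎

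**Discussion.** In a YES instance, the caches coordinate to activate one whole class, which fills every link exactly. In a NO instance, they can do essentially no better than activating colors independently. Identity (3) then prevents the scheduler from shifting bandwidth towards less congested routes. The next section shows that independent placement never performs worse than this.

## 4 Caching through Oblivious Rounding (CapRound)

Let $\mathcal K$ be the set $\mathcal X$ with $\{0,1\}$ replaced by $[0,1]$. For $k\in[0,1]^{\mathcal N\times\mathcal J}$, let $F(k)$ be the maximum of $\sum_pw_py_p$ subject to
$$0\le y_p\le k_{c(p)},\qquad\sum_pa_{ep}y_p\le b_e,\qquad\sum_{p:\,c(p)=c}a_{ep}y_p\le b_ek_c,\tag{4}$$
for all $p$, $e$ and $c$. The last constraint says that a copy present with probability $k_c$ can use at most that fraction of a resource. Let $v_c=f(\mathbf 1_c)$ be the value of copy $c$ on its own.

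**Lemma 3.** *The function $F$ is concave and nondecreasing, and it agrees with $f$ on binary vectors. Raising $k_c$ by $\theta$ raises $F$ by at most $\theta v_c$.*

*Proof.* The first three claims follow directly from (4). For the last, let $y$ be optimal at $k'=k+\theta\mathbf 1_c$. Multiplying the routes of $c$ by $k_c/k'_c$ makes $y$ feasible at $k$. The loss is $\theta\sum_{p:c(p)=c}w_py_p/k'_c$. This is at most $\theta v_c$, because the restriction of $y/k'_c$ to the routes of $c$ is feasible for $f(\mathbf 1_c)$. ∎

The rounding samples copies independently and then trims each cache. Its last step, needed only for large files, adapts the coin toss of [1, Sec. 6.1].

> **Algorithm 1: CapRound$(k)$**
>
> 1. Draw independent uniform $U_c,V_c\in[0,1]$ for every copy, and set $S=\{c:U_c<k_c\}$.
> 2. For $c=(n,j)$, let $A_c$ be the total size of the copies $c'\in S$ at cache $j$ with $V_{c'}<V_c$.
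> 3. The *prefix* of cache $j$ consists of its copies $c\in S$ with $A_c+s_n\le C_j$. Its *boundary copy*, if one exists, is the $c\in S$ with $A_c\le C_j<A_c+s_n$.
> 4. If $\delta\le9/64$, store the prefixes. Otherwise, toss a fair coin and store either the prefixes or the boundary copies.

**Lemma 4.** *For $k\in\mathcal K$, the output $x$ lies in $\mathcal X$. Given $S$, a copy $c\in S$ is stored with probability $r_c(S\setminus\{c\})$, where $r_c$ is nonincreasing and $\mathbb E\,r_c(S\setminus\{c\})\ge\kappa(\delta)$.*

*Proof.* A prefix fits by definition, and a boundary copy fits because $\delta\le1$. The probability of storing $c=(n,j)$ is $\Pr[A_c\le C_j-s_n\mid S]$ when $\delta\le9/64$, and $\frac12\Pr[A_c\le C_j\mid S]$ otherwise. Both are nonincreasing functions of $S\setminus\{c\}$.

Given $V_c=\theta$, the variable $A_c$ has mean at most $\theta C_j$ and variance at most $\delta C_j^2$. For $\delta\le9/64$, the one-sided Chebyshev inequality gives
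$$\mathbb E\,r_c\ge\int_0^{1-\delta}\Big(1-\frac{\delta}{\delta+(1-\delta-\theta)^2}\Big)d\theta\ge1-\delta-\frac\pi2\sqrt\delta\ge1-2\sqrt\delta.$$
For $\delta>9/64$, Markov's inequality gives $\mathbb E\,r_c\ge\frac12\int_0^1(1-\theta)\,d\theta=\frac14$. ∎

**Theorem 2.** *For every $k\in\mathcal K$ and every slot with profile $\mathbf B$, the output of Algorithm 1 satisfies*
$$\mathbb E f(x)\ge\kappa(\delta)\,\alpha(\mathbf B)\,F(k).$$

*Proof.* We use Harris' inequality [25]: bounded nonincreasing functions of independent real random variables have nonnegative covariance.

Let $y$ be optimal in (4), and ignore the copies with $k_c=0$. Set
$$u_p=\frac{y_p}{k_{c(p)}},\qquad q_{ec}=\frac{B_e}{b_e}\sum_{p:\,c(p)=c}a_{ep}u_p.$$
By (4), the restriction of $u$ to the routes of one copy is feasible in (1). The definition of width and the capacity constraint therefore give
$$0\le u_p\le1,\qquad0\le q_{ec}\le1,\qquad\sum_ck_cq_{ec}\le B_e.\tag{5}$$

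*Step 1: tokens.* We generate $S$ as follows. Each copy independently receives $M_c\sim\mathrm{Poisson}(k_c)$ tokens. It joins $S$ if $M_c\ge1$. If $M_c=0$, it joins with probability $1-(1-k_c)\mathrm e^{k_c}$. Then $S$ has the law required by Algorithm 1, and
$$\mathbb E[M_c\mid S]=\mathbb 1\{c\in S\}.\tag{6}$$
The variables $V_c$ and the coin are independent of $(M,S)$.

Given a vector $\nu$ of token counts, let each token of copy $c$ *mark* each resource $e$ independently with probability $q_{ec}$. Let $L_e(\nu)$ be the number of marks on $e$, and define
$$\phi_p(\nu)=\mathbb E\min\Big\{1,\ \min_{e\in p}\frac{B_e}{1+L_e(\nu)}\Big\}.$$
This function is nonincreasing in $\nu$. For a route $p$ with $c=c(p)$, put
$$Y_p=u_p\,M_c\,\phi_p(M-\mathbf 1_c),$$
with $Y_p=0$ when $M_c=0$.

*Step 2: feasibility.* Fix $M$ and a resource $e$, and take expectations over the marks only. Then
$$\sum_pa_{ep}Y_p\le b_e\sum_{c:\,M_c\ge1}M_c\,q_{ec}\,\mathbb E\frac1{1+L_e(M-\mathbf 1_c)}=b_e\Pr[L_e(M)\ge1]\le b_e.$$
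To see the equality, select one of the marks on $e$ uniformly at random, if there is one. A given token of $c$ owns the selected mark with probability $q_{ec}\,\mathbb E[1/(1+L_e(M-\mathbf 1_c))]$.

Now define $\bar Y_p=x_{c(p)}\,\mathbb E[Y_p\mid S]$. Averaging and deleting flow preserve the resource constraints. Moreover, (5), (6) and $\phi_p\le1$ give $\bar Y_p\le x_{c(p)}$. Hence $\bar Y$ is feasible for $f(x)$.

*Step 3: value.* Let $\bar r_c(M)=\mathbb E[r_c(S\setminus\{c\})\mid M]$. This function is nonincreasing and does not depend on $M_c$. We apply the Poisson identity $\mathbb E[M_c\,g(M-\mathbf 1_c)]=k_c\,\mathbb E\,g(M)$, then Harris' inequality and Lemma 4:
$$\mathbb E\bar Y_p=u_p\,\mathbb E\big[M_c\,\phi_p(M-\mathbf 1_c)\,\bar r_c(M)\big]=y_p\,\mathbb E\big[\phi_p(M)\,\bar r_c(M)\big]\ge\kappa(\delta)\,y_p\,\mathbb E\phi_p(M).\tag{7}$$

Given $M$, the variables $L_e(M)$ are independent. Therefore
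$$\phi_p(M)=\int_0^1\prod_{e\in p}\Pr\Big[\frac{B_e}{1+L_e(M)}>\theta\ \Big|\ M\Big]\,d\theta.$$
Each factor is nonnegative and nonincreasing in $M$. Repeated use of Harris' inequality gives
$$\mathbb E\phi_p(M)\ge\int_0^1\prod_{e\in p}\Pr\Big[\frac{B_e}{1+L_e(M)}>\theta\Big]\,d\theta.$$

By Poisson thinning and (5), $L_e(M)$ is Poisson with mean at most $B_e$. Raising this mean to $B_e$ can only decrease the integral. So can inserting a factor for each entry of $\mathbf B$ that the route does not use. After these changes the integral equals $\alpha(\mathbf B)$.

Thus (7) yields $\mathbb E\bar Y_p\ge\kappa(\delta)\alpha(\mathbf B)y_p$. Multiplying by $w_p$ and summing over the routes finishes the proof. ∎

**Discussion.** Tokens and marks appear only in the analysis. Algorithm 1 sees neither the slot nor its profile, so the same distribution over placements works for all possible requests. This is what allows it to be used online. Offline, maximizing $F$ and rounding gives a polynomial-time $\kappa(\delta)\alpha(\mathbf B)$-approximation. It matches Theorem 1 as $\delta\to0$.

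## 5 Capacitated Caching through Optimism (Opt-CapCache)

Before time $t$, an oracle of unknown quality predicts a slot, or a finite distribution over slots. Let $\tilde F_t$ be the relaxation (4) of the prediction, averaged in the second case. Let $F_t$ be the relaxation of the true slot.

We define the prediction error $\varepsilon_t$ as the Euclidean Lipschitz constant of $F_t-\tilde F_t$ on $\mathcal K$. We also put
$$D=\Big(2\sum_jC_j/s_{\min}\Big)^{1/2}.$$
This bounds the diameter of $\mathcal K$, since $\|k-k'\|^2\le\|k\|_1+\|k'\|_1$.

> **Algorithm 2: Opt-CapCache**
>
> Set $z_1=0$ and $\sigma_1=0$. For $t=1,2,\dots$:
>
> 1. Choose $k_t\in\arg\max_{k\in\mathcal K}\big\{\tilde F_t(k)-\frac{\sigma_t}2\|k-z_t\|^2\big\}$.
> 2. Store $x_t=\mathrm{CapRound}(k_t)$, observe the slot, and serve it by solving (1).
> 3. With $\Psi_t(k)=F_t(k)-\frac{\sigma_t}2\|k-z_t\|^2$, choose $z_{t+1}\in\arg\max_{k\in\mathcal K}\Psi_t(k)$.
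> 4. Set $\Delta_t=\Psi_t(z_{t+1})-\Psi_t(k_t)$ and $\sigma_{t+1}=\sigma_t+\Delta_t/D^2$.

Steps 1 and 3 are convex quadratic programs of polynomial size. We state the bounds for exact arithmetic.

**Theorem 3.** *Suppose that all slots have profile $\mathbf B$, and let $\alpha=\kappa(\delta)\alpha(\mathbf B)$. For every $T$, Algorithm 2 satisfies*
$$R_T^{(\alpha)}\le\frac{3}{\sqrt2}\,\alpha D\sqrt{\sum_{t=1}^T\varepsilon_t^2}.$$
*More generally, for any placements $x_1^\star,\dots,x_T^\star$ with $\Lambda=\sum_{t<T}\|x^\star_{t+1}-x^\star_t\|$,*
$$\alpha\sum_{t=1}^Tf_t(x_t^\star)-\mathbb E\sum_{t=1}^Tf_t(x_t)\le\sqrt2\,\alpha\Big(\frac32D+\Lambda\Big)\sqrt{\sum_{t=1}^T\varepsilon_t^2}.$$

*Proof.* The function $\Psi_t$ is $\sigma_t$-strongly concave and is maximized at $z_{t+1}$. Hence $\Delta_t\ge0$ and
$$F_t(x_t^\star)-F_t(k_t)\le\Delta_t+\frac{\sigma_t}2\Big(\|x^\star_t-z_t\|^2-\|x^\star_t-z_{t+1}\|^2\Big).$$
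Replacing $x_t^\star$ by $x_{t+1}^\star$ in the last squared norm changes it by at most $2D\|x^\star_{t+1}-x^\star_t\|$. The sequence $\sigma_t=\Delta_{1:t-1}/D^2$ is nondecreasing, so summation by parts gives
$$\sum_{t=1}^T\big(F_t(x^\star_t)-F_t(k_t)\big)\le\Delta_{1:T}+\sigma_T\Big(\frac{D^2}2+D\Lambda\Big)\le\Big(\frac32+\frac\Lambda D\Big)\Delta_{1:T}.\tag{8}$$

Let $d_t=\|z_{t+1}-k_t\|\le D$. Strong concavity of the objective in step 1 yields
$$\Delta_t\le(F_t-\tilde F_t)(z_{t+1})-(F_t-\tilde F_t)(k_t)-\frac{\sigma_t}2d_t^2\le\varepsilon_td_t-\frac{\sigma_t}2d_t^2.$$
It follows that $\Delta_t\le D\varepsilon_t$ and $2\sigma_t\Delta_t\le\varepsilon_t^2$. Thus
$$\Delta_{1:t}^2-\Delta_{1:t-1}^2=\Delta_t^2+2D^2\sigma_t\Delta_t\le2D^2\varepsilon_t^2,$$
and $\Delta_{1:T}\le\sqrt2\,D\,(\sum_t\varepsilon_t^2)^{1/2}$.

Finally, Lemma 3 gives $F_t(x^\star_t)=f_t(x^\star_t)$, and Theorem 2 gives $\mathbb Ef_t(x_t)\ge\alpha F_t(k_t)$. Multiplying (8) by $\alpha$ proves both claims. ∎

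**Discussion.** Perfect predictions give $R_T^{(\alpha)}\le0$. In general, Lemma 3 gives $\varepsilon_t\le\|v_t\|+\|\tilde v_t\|$, where $v_t$ and $\tilde v_t$ collect the stand-alone values in the true and predicted slots. The regret is therefore $O(D\sqrt T)$ when these values are bounded, with no dependence on the library size.

For one cache, equal sizes and one request per slot, $\varepsilon_t$ is the distance between the request vector and its prediction. The bound then has the same order as that of [1, Thm. 2]. The policy needs no knowledge of the horizon, the prediction quality or the profile.

## 6 Caching with Fetching Costs

Suppose now that loading a file of size $s$ costs $\beta s$. We show that this cost does not change the threshold.

Run Algorithm 2 with $\tilde F_t=0$ and a fixed $\sigma_t=\sigma>0$, so that $k_t=z_t$. Draw the random numbers of Algorithm 1 once, and reuse them in every slot. Let $\mathrm{Fetch}_T$ be the total size loaded up to time $T$, starting from empty caches.

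**Theorem 4.** *Suppose that all slots have profile $\mathbf B$, and that we know a bound*
$$\Gamma\ge\sum_{t=1}^T\big(\|v_t\|^2+8\beta s_{\max}\|v_t\|_1\big).$$
*With $\sigma=\sqrt\Gamma/D$ and $\alpha=\kappa(\delta)\alpha(\mathbf B)$, the policy satisfies*
$$R_T^{(\alpha)}+\beta\,\mathbb E\,\mathrm{Fetch}_T\le D\sqrt\Gamma.$$

*Proof.* Reusing random numbers does not change the law of any single $x_t$. The previous proof, with $\varepsilon_t\le\|v_t\|$ and constant $\sigma$, therefore gives
$$R_T^{(\alpha)}\le\frac{\sigma D^2}2+\frac1{2\sigma}\sum_t\|v_t\|^2.\tag{9}$$

Next, $z_{t+1,c}\le z_{t,c}+v_{t,c}/\sigma$ for every copy $c$. Otherwise, by Lemma 3, slightly lowering that coordinate of $z_{t+1}$ would increase $\Psi_t$. Since $z_1=0$, the total decrease of a coordinate is at most its total increase. The expected number of insertions into and deletions from $S$ is thus at most
$$\sum_t\|z_{t+1}-z_t\|_1\le\frac2\sigma\sum_t\|v_t\|_1.$$

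Process these changes one at a time. We claim that each loads a total size of at most $2s_{\max}$.

* If boundary copies are stored, a change loads at most one file.
* If prefixes are stored, an insertion can load only the inserted file.
* A deletion extends a prefix only if the cache had a boundary copy. In that case less than $s_{\max}$ of storage was free, and the deletion frees at most $s_{\max}$ more.

Hence $\mathbb E\,\mathrm{Fetch}_T\le4s_{\max}\sum_t\|v_t\|_1/\sigma$. Adding $\beta$ times this to (9) gives at most $\sigma D^2/2+\Gamma/(2\sigma)=D\sqrt\Gamma$. ∎

**Discussion.** For bounded slots, $\Gamma=O(T)$. Fetching costs then affect only the constant in the $O(\sqrt T)$ regret. This variant does not use predictions.

## 7 Conclusions and Future Work

For files that are small relative to the caches, $\alpha(\mathbf B)$ is the optimal polynomial-time ratio for discrete caching in capacitated networks, unless $\mathrm{RP}=\mathrm{NP}$. The threshold is the same offline, against adversarial requests, with perfect predictions, and with fetching costs.

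Three questions remain. First, when one file can fill a constant fraction of a cache, our bounds differ by the factor $\kappa(\delta)$. Second, for bipartite networks whose only capacities are cache bandwidths, we obtain $\alpha(1,1)$ as $\delta\to0$, but our hard instances are not of this form. Third, (1) permits partial service, and the threshold for all-or-nothing delivery over general paths is not determined here.
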